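# How Much Crime Does Credible Enforcement Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the predictive enforcement model of Che, Kim, and Mierendorff, a policymaker who cannot commit suffers a steady flow of crime, however severe the penalty. This paper asks how far that outcome can be improved by managing crime data. A records office observes detections but not patrols, and commits to a rule for public announcements and confidential briefings. I bound the least expected discounted number of crimes, over all rules and Nash equilibria, as the discount rate vanishes. If deterrence costs less than the policymaker's minmax loss, this number stays bounded, and I determine it up to a universal constant factor. If deterrence costs more, a steady flow of crime is unavoidable. When penalties also grow fast enough, the limit is found exactly. In the model's high-crime case it is one crime.

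*Keywords:* predictive enforcement, inspection game, limited commitment, mediation, hidden Markov chain

## 1 Introduction

Successful deterrence removes the reason to patrol. Once offenders stay home, an enforcer who cannot commit would rather save her resources. Arrest statistics do not expose her, because diligent and idle police both report no arrests. Some crime must therefore occur for enforcement to be credible. This paper asks how much.

Che, Kim, and Mierendorff (2024, henceforth CKM) study this problem when crime conditions follow a hidden Markov chain that the policymaker (PM) learns about only by enforcing. They show that her wish to learn makes enforcement more credible. They also report two limits. Her loss stays bounded away from zero as penalties become arbitrarily severe (their Corollary 2), and her gain disappears in the Markov equilibrium in which criminals share her data (their Proposition 7).

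To quantify these limits, let $c$ be the flow cost of full enforcement, $r$ the discount rate, and $\pi$ the frequency of the crime-prone state. Every equilibrium that CKM describe involves at least $\pi c/r$ crimes in present value.

Secrecy and full publication are only two ways of handling the data. I allow a records office to commit to any rule that turns the detection record into public announcements and confidential briefings for the PM. The office cannot see the state or the patrols, and it cannot pay or fine anyone. The PM still cannot commit.

Two quantities govern the results. The first is the enforcement level $\bar y$ that just deters crime. The second is the PM's minmax flow loss $v\in[\pi c,c]$ in the limit $r\to0$.

First, if $c\bar y<v$, the least present value of crimes stays bounded as $r\to0$. In the limit it lies between $1/60$ and $20$ times
$$\frac{c}{(v-c\bar y)(1-\bar y)}.$$
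The PM's total loss then exceeds the cost $c\bar y/r$ of committed deterrence by at most a constant. If instead $c\bar y>v$, every rule leaves an order of $1/r$ crimes (Theorem 1).

Second, if penalties grow so that $\bar y\le r^2$, the least number of crimes and the least total loss both converge to $c/v$ (Theorem 2). In CKM's high-crime case $v=c$, so their floor of order $1/r$ can be lowered to the harm from a single crime, and no further.

The construction uses a public alert level. With probability slightly above $\bar y$, the PM is secretly on duty and the level responds to her detections. Otherwise she rests and the office simulates the level. Crime is very rare at low levels. It rises at high levels, which are seldom visited and where the PM must be monitored more precisely.

**Related Literature.** The model is CKM's. Their May 2026 revision also compares secret data with fully shared data. Becker (1968) introduced the use of severe penalties to economize on enforcement, and Dilmé and Garrett (2019) study deterrence following publicized detections.

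The idea that an intermediary can substitute for commitment is not new. Fudenberg and Levine (1994) show that public equilibria can leave a long-run player well short of her commitment payoff against short-run opponents. Known ways to relax such incentive constraints include delayed information (Abreu, Milgrom, and Pearce, 1991), rating systems (Ekmekci, 2011), and secret recommendations (Rahman, 2012). My secret duty lottery is a relative of the "coin and cup" of Best and Quigley (2024). Vong (2025), which I know only in outline, studies mediation between a long-lived worker and short-lived clients. Intensifying monitoring after poor performance appears in Harrington (1988) and Piskorski and Westerfield (2016).

Hörner and Takahashi (2016) and Sugaya and Wolitzky (2025) study rates of convergence to efficiency in repeated games. My lower bound uses likelihood ratios in the spirit of Sugaya and Wolitzky (2023).

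The contribution here is the pair of matching bounds, in a setting with two further obstacles. The only signal of effort is a detected crime, so monitoring vanishes as the desired outcome is approached. Moreover, both sides learn about the hidden state. The PM can use her predictions to deviate, and a criminal can use his own opportunity to test whether the announcements reflect real data.

## 2 Preliminaries

### 2.1 Setup

Time is continuous. The state $\omega_t\in\{H,L\}$ moves from $L$ to $H$ at rate $\rho_L>0$ and back at rate $\rho_H>0$. Write $\rho=\rho_L+\rho_H$, $\pi=\rho_L/\rho$, and $H_t=1_{\{\omega_t=H\}}$. Equivalently, the state is *reset* at Poisson rate $\rho$ to a fresh draw that equals $H$ with probability $\pi$. The initial state is such a draw.

Crime opportunities arrive at rate $\lambda>c>0$ in state $H$, each to a different individual. None arrive in state $L$. An opportunity is taken with probability $x_t$, and I write $a_t=\lambda x_t$. The PM chooses enforcement $y_t\in[0,1]$. The number of detections $N_t$ has intensity $H_ta_ty_t$, and her flow loss is
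$$f_t=H_ta_t(1-y_t)+cy_t\in[0,\lambda].$$
Define
$$X=\mathbb E\int_0^\infty e^{-rt}H_ta_t\,dt,\qquad D=\mathbb E\int_0^\infty e^{-rt}dN_t,\qquad Y=\mathbb E\int_0^\infty e^{-rt}y_t\,dt,$$
the present values of crimes, detections, and enforcement. The PM's total loss is $L=X-D+cY$. Throughout, $r<1$.

**The records office.** The office has a private random seed, independent of the state. A *rule* specifies public announcements and confidential briefings as measurable, non-anticipating functions of the seed and $N$. The announcements generate the public filtration $(\mathcal G_t)$. The PM's filtration $(\mathcal F_t)$ also includes her briefings, $N$, and a random seed of her own. The strategies $x$ and $y$ are predictable for $(\mathcal G_t)$ and $(\mathcal F_t)$, respectively. Given the seeds, $a_ty_t$ is a bounded predictable functional of $N$, so the law of play is well defined.

**Equilibrium.** A pair $(x,y)$ is an *equilibrium* of a rule if $y$ minimizes $L$ given $x$ and, for almost every $t$, almost surely,
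$$x_t=1\ \text{ if }\ \mathbb E[y_t\mid\mathcal G_t,H_t=1]<\bar y,\qquad x_t=0\ \text{ if }\ \mathbb E[y_t\mid\mathcal G_t,H_t=1]>\bar y. \tag{1}$$
Here $\bar y\in(0,1)$, and a harsher penalty lowers $\bar y$. This is CKM's incentive condition, except that criminals know the date and the announcements instead of relying on a stationary distribution.

Let $X^*(r,\bar y)$ and $L^*(r,\bar y)$ be the infima of $X$ and $L$ over all rules and equilibria.

**Prediction.** The PM's belief $p_t=\Pr(H_t=1\mid\mathcal F_t)$ jumps to $1$ at a detection. Between detections it follows
$$\dot p_t=\rho(\pi-p_t)-p_t(1-p_t)a_ty_t. \tag{2}$$
Indeed, (2) is the usual filter conditional on $N$ and all seeds, and its solution is $\mathcal F_t$-adapted.

### 2.2 The minmax loss

A *scenario* is a rule together with any crime strategy, whether or not it satisfies (1). Define
$$v_r=r\sup_{\text{scenarios}}\ \inf_y L .$$
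The policies $y\equiv1$ and $y\equiv0$ give $v_r\le\min\{c,\pi\lambda\}$. Against $x\equiv1$ we have $f_t\ge cH_t$, so $v_r\ge\pi c$.

Let $\pi_1\in(0,\pi)$ solve $\rho(\pi-p)=\lambda p(1-p)$. CKM's *high-crime case* (Case 2 of their Theorem 1, with $x=1$) is $\pi_1\lambda\ge c$. In that case $v_r=c$. The belief never falls below $\pi_1$, so against $x\equiv1$ the expected flow loss is always at least $c$.

Put $\tau_r=\rho^{-1}\log(1/r)$ and $\delta_r=r(1+\lambda+\lambda\tau_r)$. Note that $\delta_r\to0$ as $r\to0$.

**Lemma 1.**

*(i) In any scenario, and for any joint law of the seed and the initial state, the PM has a strategy with $rL\le v_r+\delta_r$.*

*(ii) There is a scenario, called the threat, in which $rL\ge v_r-\delta_r$ for every strategy and every initial state.*

*(iii) The limit $v=\lim_{r\to0}v_r$ exists.*

*Proof.* See Appendix A.1. □

## 3 The Least Amount of Crime

### 3.1 Main results

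The parameters $\lambda,c,\rho_L,\rho_H$ are held fixed.

**Theorem 1.** *Fix $\bar y\in(0,1)$ and let $\Gamma=v-c\bar y$.*

*(i) If $\Gamma>0$, then*
$$\max\Big\{\frac cv,\ \frac{c}{60\,\Gamma(1-\bar y)}\Big\}\le\liminf_{r\to0}X^*\le\limsup_{r\to0}X^*\le\frac{20\,c}{\Gamma(1-\bar y)},$$
*and $\limsup_{r\to0}\,(L^*-c\bar y/r)<\infty$.*

*(ii) If $\Gamma<0$, then $\liminf_{r\to0}rX^*>0$.*

**Theorem 2 (Severe penalties).** *As $r\to0$, both $X^*(r,\bar y)$ and $L^*(r,\bar y)$ converge to $c/v$, uniformly over $\bar y\in(0,r^2]$.*

Both theorems are proved in Section 4.2. Setting $v=c$ gives the following.

**Corollary 1.** *In the high-crime case, for every fixed $\bar y\in(0,1)$, all limit points of $(1-\bar y)^2X^*$ as $r\to0$ lie in $[1/60,20]$. If instead $\bar y\le r^2$, then $X^*\to1$ and $L^*\to1$.*

In each of CKM's equilibria the crime rate in state $H$ is at least $c$, so both $X$ and $L$ are at least $\pi c/r$. When $\Gamma>0$, crime can thus be reduced by a factor of order $1/r$, and no rule improves on that order.

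### 3.2 Why some crime is necessary

Let $B=(1/\lambda+1/\rho)/\pi$ and $B'=1+\lambda/\rho$.

**Proposition 1.** *In every equilibrium of every rule,*
$$X\ge\frac{c}{v_r+\delta_r+r(cB+B')}\qquad\text{and}\qquad rX\ge\frac1B\Big(1-\frac{v_r}{c\bar y}\Big). \tag{3}$$
*If $\bar y$ is fixed and $\Gamma>0$, then also*
$$\liminf_{r\to0}X^*\ge\frac{c}{8e^2\,\Gamma(1-\bar y)}. \tag{4}$$

*Proof.* See Appendix A. □

The first bound has a simple logic. When crime is rare, the PM has little data with which to target patrols, so deterrence costs about $c\bar y/r$. She bears this cost only if detections repay it. A detection can at best erase her entire future loss, which is at most about $v/r$. About $c\bar y/v$ detections are therefore needed. Criminals accept being caught with probability at most $\bar y$, so this takes $c/v$ crimes.

Bound (4) reflects a second constraint. Large rewards make the PM's continuation loss volatile, but in flow terms it can exceed $c\bar y$ by only about $\Gamma$. When that margin is thin, rewards must be small and frequent, which requires more crime.

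## 4 Deterrence with Few Crimes

### 4.1 An alert-level rule

Fix $\varepsilon\in(0,1)$ and $w\in(0,v)$, and let $\theta=(w+c\varepsilon)/(c+c\varepsilon)<1$. A *ladder* is a sequence
$$c\bar y=\ell_0<\ell_1<\dots<\ell_{n+1}\le w,\qquad n\ge1,$$
whose gaps $g_k=\ell_k-\ell_{k-1}$ and length satisfy
$$g_k\ge r^{1/8}\ \text{ for all }k,\qquad \bar y\,\theta^{n-1}\le r^2. \tag{5}$$
The number $\ell_k$ will approximate $r$ times the continuation loss of an on-duty PM at level $k$. For $1\le k\le n$, set
$$\alpha_k=\frac{c(1+\varepsilon)}{g_k},\qquad u_k=\frac{\ell_k+c\varepsilon}{g_{k+1}},\qquad a_k=\frac{(1+\varepsilon)r\alpha_k}{\pi}.$$
These choices give
$$\ell_k=c-\alpha_kg_k+u_kg_{k+1},\qquad\text{and}\qquad u_k\le\theta\alpha_{k+1}\ \text{ for }k<n. \tag{6}$$
Finally, let $T=r^{-1/2}$, $\nu=e^{rT}-1$, and $\hat y=\bar y(1+r^{1/4})$.

**Spells.** Play begins with a *spell*. At the start of each spell, the office puts the PM *on duty* with probability $\hat y$ and *off duty* otherwise. Only she learns this status. The spell consists of rounds of length $T$ and starts at level $1$.

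**Rounds.** In a round at level $k$, criminals choose $x=a_k/\lambda$. The office draws $U$ uniformly from $[0,1]$ and tells the PM. A detection that occurs while she is *called* is a *hit*. She is called at time $t$ of the round if she is on duty, $U\le\eta(t)$, and the round has had no hit so far. The office ignores all other detections in the round.

**Moves.** When the round ends, the level moves by at most one step.

- If the PM is off duty, it falls with probability $\nu\alpha_k$ and rises with probability $\nu u_k$.
- If she is on duty, it falls with probability $q$ after a hit and never falls without one. If it does not fall, it rises with probability $\nu u_k/(1-\nu\alpha_k)$.

Reaching level $0$ starts a new spell. Reaching level $n+1$ starts a new spell if she is off duty and a *crime wave* if she is on duty.

**Waves.** In a wave, $x=1$ and the PM is never called. The wave ends at Poisson rate
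$$h=r\,\frac{\pi\lambda-\ell_{n+1}}{\ell_{n+1}-\ell_0},$$
and a new spell then begins. A detection during a wave triggers the threat of Lemma 1(ii).

All moves, spells, and waves are announced. The PM is *obedient* if she chooses $y=1$ when called and $y=0$ otherwise.

The function $\eta$ and the probability $q$ depend on the public history. I choose $q$ so that real and simulated moves have the same law. This alone would not leave criminals indifferent, because a real hit is correlated with the state, which they observe. Reporting only at the end of a round makes this correlation small, and $\eta$ offsets the remainder exactly.

**Proposition 2.** *Fix $\varepsilon$ and $w$. For all sufficiently small $r$, every $\bar y$, and every ladder, $\eta$ and $q$ can be chosen so that the above crime strategy and obedience form an equilibrium. In it,*
$$X\le(1+\varepsilon+o(1))\sum_{k=1}^nm_k\alpha_k+o(1),\qquad L\le\frac{c\bar y}r+\Big(1+\frac{c\bar y}{\rho_L}\Big)X, \tag{7}$$
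*for some weights $m_k\ge0$ with $\sum_{j\ge k}m_j\le\theta^{k-1}$. The $o(1)$ terms are uniform in $\bar y$ and the ladder.*

*Proof.* See Appendix B. □

**Remark 1 (The role of the threat).** The threat serves only to stop the PM from patrolling during a wave. Her incentive to patrol comes entirely from events on the equilibrium path.

One may replace the threat by a wave that never ends. Every finite public history is then in the equilibrium support whatever the PM does, so criminals always best respond to Bayesian beliefs. The proof is unchanged provided $w<v^\circ$. Here $v^\circ\in[\pi c,v]$ is the lower limit of $r$ times her optimal loss against $x\equiv1$, starting from state $H$. All the upper bounds therefore hold for such equilibria with $v^\circ$ in place of $v$. In the high-crime case $v^\circ=c$, so Corollary 1 relies on no incredible threat.

### 4.2 Proofs of the theorems

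*Proof of Theorem 1.* Part (ii) and the lower bounds in (i) follow from Proposition 1, since $8e^2<60$.

For the upper bound, take $w=(v+c\bar y)/2$. Then $c-w\ge c(1-\bar y)/2$, so
$$b:=\frac1{1-\theta}=\frac{c(1+\varepsilon)}{c-w}\le\frac{2(1+\varepsilon)}{1-\bar y}.$$
Let
$$\ell_k=c\bar y+\frac\Gamma2\cdot\frac{k}{k+b},\qquad n=1+\Big\lceil\frac{2\log r}{\log\theta}\Big\rceil .$$
The smallest gap is of order $(\log r)^{-2}$, so (5) holds for small $r$. Moreover,
$$\alpha_k=\frac{2c(1+\varepsilon)}{\Gamma b}(k+b)(k+b-1),$$
and this expression is positive and increasing for all $k\ge1$.

Let $K$ be geometric with $\Pr(K\ge k)=\theta^{k-1}$. Summation by parts gives $\sum_k m_k\alpha_k\le\mathbb E\alpha_K$. Since $\mathbb EK=b$ and $\mathbb E[K(K-1)]\le2b^2$, we have $\mathbb E[(K+b)(K+b-1)]\le5b^2$. By (7),
$$X\le\frac{20c(1+\varepsilon)^3}{\Gamma(1-\bar y)}+o(1),$$
and $L-c\bar y/r$ is bounded above. Letting $\varepsilon\to0$ completes the proof. □

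*Proof of Theorem 2.* Condition (1) implies $D\le\bar yX$, so $L\ge(1-\bar y)X$. Both lower bounds then follow from (3).

For the upper bounds, take $\varepsilon$ small, $n=1$, $\ell_1=v-2\varepsilon$, and $\ell_2=w=v-\varepsilon$. For small $r$, this is a ladder whenever $\bar y\le r^2$. By (7), both $X$ and $L$ are at most $(1+\varepsilon)^2c/(v-2\varepsilon)+o(1)$. Let $\varepsilon\to0$. □

## 5 Conclusion

When deterrence costs less than the PM's minmax loss and she is patient, an office that controls only information can make enforcement credible with a bounded number of crimes in present value. That number cannot be driven to zero. With sufficiently severe penalties its limit is $c/v$.

The analysis has limits. The constructions require a small discount rate, confidential briefings, and an office committed to its rule. The boundary case $c\bar y=v$ is not covered. For fixed $\bar y$, I determine the least crime only up to a universal factor, and I give no matching lower bound on the loss. It also remains open whether public announcements alone can keep the number of crimes bounded.

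## A Proofs of Lemma 1 and Proposition 1

Integrals without limits run over $[0,\infty)$.

### A.1 Proof of Lemma 1

The continuation of a scenario is again a scenario. The past becomes part of the seed, and what each party already knows becomes an initial message.

(i) Let the PM rest until $\tau_r$. With probability $1-r$ a reset occurs by then, in which case $\omega_{\tau_r}$ is a fresh draw independent of the seed. From $\tau_r$ on, she uses a strategy whose loss in the continuation scenario, under such a draw, is at most $v_r/r+1$. Hence $L\le\lambda\tau_r+v_r/r+1+r(\lambda/r)$.

(ii) Choose a scenario in which every strategy loses at least $v_r/r-1$. Precede it by an interval of length $\tau_r$ with $x=0$. Conditioning on a reset in this interval gives $rL\ge(1-r)e^{-r\tau_r}(v_r-r)^+\ge v_r-\delta_r$.

(iii) Let the discount rate be $r'<r$, and fix a scenario. Let $0=S_0<S_1<\cdots$ be the times of a private Poisson clock of rate $r-r'$. At each $S_i$, the PM restarts with the strategy that (i) provides for rate $r$, applied to the law of the past reweighted by $e^{-r'S_i}$.

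Stopping at rate $r-r'$ while discounting at rate $r'$ amounts to discounting at rate $r$. Her expected loss on $[S_i,S_{i+1})$ is therefore at most $\mathbb E[e^{-r'S_i}](v_r+\delta_r)/r$. Since $\sum_i\mathbb E[e^{-r'S_i}]=r/r'$, we obtain $v_{r'}\le v_r+\delta_r$. Thus $\limsup_{r\to0}v_r\le\liminf_{r\to0}v_r$. □

### A.2 Two necessary conditions

Fix an equilibrium and write $\hat v=v_r+\delta_r$. Take the usual augmentation of $(\mathcal F_t)$ and a càdlàg version of the continuation loss
$$L_t=\mathbb E\Big[\int_t^\infty e^{-r(s-t)}f_s\,ds\,\Big|\,\mathcal F_t\Big].$$
Then
$$0\le rL_t\le\hat v. \tag{8}$$
Otherwise, applying Lemma 1(i) conditionally on the event $\{rL_t>\hat v\}$ would give a profitable deviation.

The first condition says that prediction saves little enforcement when crime is rare.

**Lemma 2.**

*(i) $D\le\bar yX$.*

*(ii) For almost every $t$, $\mathbb Ey_t\ge\bar y(1-\xi_t)$, where $\xi_t\ge0$ and $\int e^{-rt}\xi_t\,dt\le BX$.*

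*(iii) If $x_t>0$ almost surely for all $t$, then $Y\le\bar y/r+\bar yX/\rho_L$.*

*Proof.* Let $\bar a_t=\mathbb E[H_ta_t]$. Condition (1) gives
$$\mathbb E[H_ta_ty_t]\le\bar y\,\bar a_t,\qquad \mathbb E[H_ty_t]\ge\mathbb E[H_t(1-x_t)y_t]\ge\bar y(\pi-\bar a_t/\lambda). \tag{9}$$
The first inequality proves (i).

By (2), $(p_t-\pi)^+\le\int_0^te^{-\rho(t-s)}dN_s$. Since $\mathbb Ep_t=\pi$, we also have $\mathbb E(\pi-p_t)^+=\mathbb E(p_t-\pi)^+$. With $i_t=\int_0^te^{-\rho(t-s)}\bar a_s\,ds$, it follows that
$$\big|\mathbb E[H_ty_t]-\pi\mathbb Ey_t\big|=\big|\mathbb E[(p_t-\pi)y_t]\big|\le\bar y\,i_t,\qquad\int e^{-rt}i_t\,dt\le X/\rho. \tag{10}$$
Part (ii) follows from (9) and (10) with $\xi_t=(\bar a_t/\lambda+i_t)/\pi$. In (iii), condition (1) gives $\mathbb E[H_ty_t]\le\pi\bar y$, and (10) yields the claim. □

The second condition says that detections must repay the cost of enforcement.

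**Lemma 3.** *For every $\mathcal F_t$-predictable process $\chi_t\in[0,1]$,*
$$c\,\mathbb E\int e^{-rt}\chi_ty_t\,dt\le\mathbb E\int e^{-rt}\chi_t\,(B'+L_{t-}-L_t)\,dN_t .$$

*Proof.* Regard $a,y,p,\chi$ as functionals of the seeds and the record. Given the seeds and the past record, $N$ has intensity $n_t=a_ty_tp_{t-}$. The expected flow loss is $\hat f=ap-n+cy$.

*Step 1: A deviation that thins the record.* For $\epsilon\in(0,1)$, let $n'=(1-\epsilon\chi)n$. Let $p'$ start at $\pi$, jump to $1$ at detections, and otherwise follow $\dot p'=\rho(\pi-p')-(1-p')n'$. The difference $d=p'-p$ starts at zero and returns to zero at detections. Between detections,
$$\dot d=(n'-\rho)d+\epsilon\chi n(1-p).$$
Hence $d\ge0$, and $y'=(1-\epsilon\chi)\,y\,p_-/p'_-$ is a feasible strategy. By (2), under $y'$ the PM's belief is $p'$ and the intensity of $N$ is $n'$.

*Step 2: Its loss.* Let $\mathbb E'$ denote expectation under $y'$. The expected flow loss is
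$$ap'-n'+cy'\le\hat f+\epsilon\chi(n-cy)+\lambda d .$$
Since $d$ jumps to zero at rate $n'$, we have $\frac{d}{dt}\mathbb E'd_t\le-\rho\,\mathbb E'd_t+\epsilon\,\mathbb E'[\chi_tn_t]$. Therefore $\mathbb E'\int e^{-rt}d_t\,dt\le(\epsilon/\rho)\,\mathbb E'\int e^{-rt}\chi_tn_t\,dt$. Optimality of $y$ now implies
$$0\le(\mathbb E'-\mathbb E)\int e^{-rt}\hat f_t\,dt+\epsilon\,\mathbb E'\int e^{-rt}\chi_t(B'n_t-cy_t)\,dt. \tag{11}$$

*Step 3: The limit $\epsilon\to0$.* The likelihood ratio of the record up to time $t$ is
$$Z_t=\exp\Big(\epsilon\int_0^t\chi_sn_s\,ds\Big)\prod_{\text{detections }s\le t}(1-\epsilon\chi_s).$$
Its derivative at $\epsilon=0$ is $-M_t$, where $M_t=\int_0^t\chi_s(dN_s-n_s\,ds)$. For $\epsilon\le r/(2\lambda)$ we have $|\partial_\epsilon Z_t|\le(N_t+\lambda t)e^{rt/2}$, so dominated convergence applies. Dividing (11) by $\epsilon$ and passing to the limit gives
$$\mathbb E\int e^{-rt}M_t\hat f_t\,dt\le\mathbb E\int e^{-rt}\chi_t(B'n_t-cy_t)\,dt. \tag{12}$$

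The process $J_t=\int_0^te^{-rs}\hat f_s\,ds+e^{-rt}L_t$ is a bounded martingale. The process $M$ is a square-integrable martingale of finite variation on bounded intervals. Thus $\mathbb E[M_tJ_t]$ equals their expected quadratic covariation:
$$\mathbb E\int_0^te^{-rs}M_s\hat f_s\,ds+e^{-rt}\mathbb E[M_tL_t]=\mathbb E\int_0^te^{-rs}\chi_s(L_s-L_{s-})\,dN_s .$$
Let $t\to\infty$ and substitute into (12). □

### A.3 Proof of (3)

Lemma 2(ii) gives $rY\ge\bar y(1-rBX)$. Lemma 3 with $\chi\equiv1$, together with (8) and Lemma 2(i), gives $crY\le(rB'+\hat v)\bar yX$. Combining the two proves the first inequality. The second follows from $v_r\ge rL\ge crY\ge c\bar y(1-rBX)$. □

### A.4 Proof of (4)

Since $v\le c$, we have $1-\bar y\ge\Gamma/v$. If $\Gamma>v/(2e)$, then $\Gamma(1-\bar y)>v/(4e^2)$, and (4) follows from (3).

So assume $\Gamma\le v/(2e)$. It suffices to consider a sequence of equilibria with $r\to0$ and $X$ bounded. Define
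$$W_t=\hat v-rL_t\in[0,\hat v],\qquad\phi_t=e^{-W_t/\Gamma},$$
$$\Phi=r\,\mathbb E\int e^{-rt}\phi_t\,dt,\qquad\mu=r\,\mathbb E\int e^{-rt}\phi_ty_t\,dt\le\Phi .$$

*Step 1: $W$ is small on average.* By Lemma 2(ii), $\mathbb EW_t\le\hat v-c\bar y+cre^{rt}BX$. Hence $\limsup\mathbb EW_{s/r}\le\Gamma$ for each fixed $s\ge0$. Jensen's inequality and Fatou's lemma give $\liminf\Phi\ge1/e$.

*Step 2: Its jumps cannot be too large.* Write $\zeta_t=(W_t-W_{t-})/\Gamma$ and $\psi(\zeta)=e^{-\zeta}-1+\zeta\ge0$. The process $W$ has drift $r(W-\hat v+\hat f)$. Apply Itô's formula to $e^{-rt}\phi_t$. All second-order terms are nonnegative, so we may drop those not arising at detections:
$$\mathbb E\int e^{-rt}\phi_{t-}\psi(\zeta_t)\,dN_t\le r\,\mathbb E\int e^{-rt}\phi_t\Big(1+\frac{W_t+\hat f_t-\hat v}{\Gamma}\Big)dt-\mathbb E\phi_0 .$$
Now use $\phi(1+W/\Gamma)\le1$, $\ 1-\phi_0\le W_0/\Gamma$, and $\hat f\le ap+cy$. Since $rX\to0$,
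$$\Gamma\,\mathbb E\int e^{-rt}\phi_{t-}\psi(\zeta_t)\,dN_t\le\Gamma+c\mu-v\Phi+o(1). \tag{13}$$

*Step 3: They must repay enforcement.* Lemma 3 with $\chi_t=\phi_{t-}$ gives
$$\Gamma\,\mathbb E\int e^{-rt}\phi_{t-}\zeta_t\,dN_t\ge c\mu-o(1). \tag{14}$$

*Step 4: Combining the bounds.* For $\kappa\in[0,1)$,
$$\sup_\zeta\{\kappa\zeta-\psi(\zeta)\}=\kappa+(1-\kappa)\log(1-\kappa)\le\kappa^2 .$$
Together with (13), (14), and $\mu\le\Phi$, this yields
$$\kappa^2\Gamma D\ge\big(v-(1-\kappa)c\big)\Phi-\Gamma-o(1).$$
Let $z=(v-e\Gamma)/c\in(0,1)$ and $\kappa=1-z^2$. Then $v-(1-\kappa)c=cz(1-z)+e\Gamma$. By Step 1, the right side is at least $cz(1-z)/e-o(1)$. As $\kappa\le2(1-z)$,
$$D\ge\frac{cz}{4e\Gamma(1-z)}-o(1).$$
Finally, $z\ge v/(2c)\ge\bar y/2$ and $1-z=(c-v+e\Gamma)/c\le e(1-\bar y)$. Since $X\ge D/\bar y$, (4) follows. □

## B Proof of Proposition 2

Implicit constants depend only on $\lambda,c,\rho_L,\rho_H,\varepsilon,w$. Put $\sigma=r^{1/4}$ and $\beta=e^{-rT}$, so that $\beta\nu=1-\beta$. By (5),
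$$a_k=O(r^{7/8}),\qquad a_kT,\ \nu\alpha_k,\ \nu u_k=O(r^{3/8}),\qquad\sigma=o(g_k).$$
For small $r$ we therefore have $a_k<c$ and $\nu(\alpha_k+u_k)<1$. Also $\hat y<1$, because $\bar y<w/c<1$, and $h>0$, because $w<v\le\pi\lambda$. Sections B.1–B.3 assume obedience.

### B.1 Calibration

I choose $\eta$ and $q$ round by round, maintaining the following property. At each public history $G$ that begins a round,
$$\Pr(\text{on duty}\mid G)=\hat y,\qquad\Pr(\omega=H\mid G,\text{status})=\pi+O(r^{3/8}). \tag{15}$$
This holds at time $0$. Suppose it holds at $G$, let the level be $k$, and measure time from the start of the round.

*Step 1: Choice of $\eta$.* For measurable $\eta:[0,T]\to[0,1]$, define
$$A_\eta(t,u)=\frac{\hat y\;\mathbb E\big[H_t\exp\big(-a_k\int_0^tH_s1_{\{u\le\eta(s)\}}ds\big)\,\big|\,G,\text{on duty}\big]}{\Pr(H_t=1\mid G)}.$$
This is the probability that the PM is on duty and has had no hit, given $G$, $H_t=1$, and $U=u$. By (15), $A_\eta=\hat y(1+O(r^{3/8}))$. For small $r$ it follows that $\bar y\le A_\eta\le\bar y(1+2\sigma)$.

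There is thus a unique $\Psi\eta(t)\in[1-2\sigma,1]$ such that
$$\int_0^{\Psi\eta(t)}A_\eta(t,u)\,du=\bar y.$$
The formula for $A_\eta$ gives $\int_0^1|A_\eta-A_{\eta'}|\,du\le O(\hat ya_kT)\|\eta-\eta'\|_\infty$. Since $A_\eta\ge\bar y$, the map $\Psi$ is Lipschitz in the supremum norm with constant $O(a_kT)<1$. Let $\eta$ be its fixed point.

No announcement is made during a round, so
$$\mathbb E[y_t\mid\mathcal G_t,H_t=1]=\bar y\quad\text{throughout the round.} \tag{16}$$
Hence (1) holds in rounds. It also holds in waves, where $y=0$ and $x=1$.

*Step 2: Choice of $q$.* By (16),
$$\Pr(\text{hit}\mid G,\text{on duty})=a_k\frac{\bar y}{\hat y}\int_0^T\Pr(H_t=1\mid G)\,dt=(1+\varepsilon+o(1))\,\nu\alpha_k .$$
Choose $q=(1+o(1))/(1+\varepsilon)<1$ so that the on-duty probability of a fall is exactly $\nu\alpha_k$. The probability of a rise is then $\nu u_k$. The move is therefore independent of the status, which preserves the first part of (15).

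*Step 3: The next round.* If the PM is off duty, the move is independent of the state, and $\Pr(H_T=1)=\pi+O(e^{-\rho T})$.

Suppose she is on duty. The time of a hit has density at most $a_k$, and the state at that time is $H$. Hence
$$0\le\Pr(H_T=1\mid\text{fall})-\pi\le\frac1{\nu\alpha_k}\int_0^Ta_ke^{-\rho(T-s)}ds=O(r^{1/2}).$$
The event of no fall has probability $1-O(r^{3/8})$, so conditioning on it changes $\Pr(H_T=1)$ by $O(r^{3/8})$. Whether the level then rises is decided by an independent coin.

The constants in these estimates do not depend on the constant in (15). Drawing a new status averages the conditional probabilities, and a wave moves them toward $\pi$. So (15) holds at the next round. The same estimates show that $\Pr(H_t=1\mid\mathcal G_t)=\pi+O(r^{3/8})$ at all times.

### B.2 Crime and loss

Start from any public history that begins a spell. Let $m_k$ be $r$ times the expected discounted time spent at level $k$, so that $\sum_k m_k\le1$.

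The expected discounted numbers of rises and falls out of level $k$ are $m_ku_k$ and $m_k\alpha_k$. For $k\ge1$, each fall from $k+1$ is preceded by a distinct rise from $k$. Hence $m_{k+1}\alpha_{k+1}\le m_ku_k$, and (6) gives $m_{k+1}\le\theta m_k$. It follows that $\sum_{j\ge k}m_j\le\theta^{k-1}$.

By (5), the expected discounted number of waves is
$$\hat y\,m_nu_n=O(r^{15/8}). \tag{17}$$
Each wave contributes at most $\lambda/r$ crimes in present value, so waves contribute $o(1)$ to $X$. Rounds contribute $(\pi+o(1))\sum_km_ka_k/r$. This proves the first bound in (7). The second follows from $L\le X+cY$ and Lemma 2(iii), whose proof uses only (1).

### B.3 Continuation values

The office's *position* consists of the date, the public history, the status, $U$, and whether the current round has had a hit. The PM always knows the position. Let $V(\text{position},\omega)$ be $r$ times her obedient continuation loss.

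*Step 1: The current state hardly matters.* Couple two copies that start from the same position and different states, using common resets and common random draws. They coincide from the first reset on, unless a hit occurs earlier. That exception has probability at most $2\max_ka_k/\rho$. The expected loss before the reset is at most $\lambda/\rho$. Hence
$$|V(\cdot,H)-V(\cdot,L)|=O(r^{7/8}). \tag{18}$$

*Step 2: The start of a spell or a wave.* At any time in a round, an on-duty PM is called with probability at least $\eta(t)-a_kT=1-O(\sigma)$. Given the public history, her expected flow loss is thus $c+O(\sigma)$ when on duty, and $c\bar y+O(\sigma)$ when averaged over her status.

By (17), the value at the start of a spell, before the status is drawn, is $\ell_0+O(\sigma)$. The value at the start of a wave is then
$$\frac{r\pi\lambda+h\ell_0}{r+h}+O(\sigma)=\ell_{n+1}+O(\sigma).$$
By (18), both estimates also hold conditional on the state.

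*Step 3: The start of an on-duty round.* By (6),
$$\ell_k=(1-\beta)c+\beta\big[\nu\alpha_k\ell_{k-1}+\nu u_k\ell_{k+1}+(1-\nu\alpha_k-\nu u_k)\ell_k\big].$$
The true values, conditional on the public history and on being on duty, satisfy the same recursion with $c+O(\sigma)$ in place of $c$. Their boundary values are given by Step 2.

Let $E$ be the supremum of their distance from $\ell_k$, over all histories and levels $1\le k\le n$. For some constant $C$,
$$E\le(1-\beta)C\sigma+\beta\max\{E,C\sigma\},$$
so $E\le C\sigma$.

*Step 4: The reward for a detection.* Let $R_t$ be the amount by which a detection at time $t$ lowers the obedient continuation loss in state $H$. Assign the threat the loss $(v_r-\delta_r)/r$. There are three cases.

- *The PM is in a round and is not called.* The position does not change, so $R_t=0$.
- *She is called at level $k$.* The rest of the round has weight $O(rT)$, and a later hit or a rise has probability $O(r^{3/8})$. By Step 3 and (18), $V=\ell_k+O(\sigma)$ without a hit now, and $V=\ell_k-qg_k+O(\sigma)$ with one. Since $\sigma=o(g_k)$, for small $r$,
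$$a_kR_t=\frac{c(1+\varepsilon+o(1))}{\pi}\ge\frac{c(1+\varepsilon/2)}\pi. \tag{19}$$
- *She is in a wave.* Here $V\le w+O(\sigma)$, so for small $r$,
$$1+R_t\le-\frac{v-w}{2r}. \tag{20}$$

### B.4 Verification

Let $y'$ be any strategy, with associated belief $p'$ and expectation $\mathbb E'$. Let $y_t$ indicate whether the PM is called, and let $S$ be the time at which the threat is triggered.

The position and the state form a Markov process that enforcement affects only through the detection intensity. Apply Dynkin's formula to $e^{-rt}V/r$ up to time $S$, and use Lemma 1(ii) afterward. Because the PM knows $R_t$, we may replace $H_t$ by $p'_t$, which gives
$$L(y')-L(y)\ge\mathbb E'\int_0^Se^{-rt}(y'_t-y_t)\big[c-p'_ta_t(1+R_t)\big]dt. \tag{21}$$

The delicate deviation is to patrol during a wave, become more confident that the state is safe, and then ignore a call. To control it, let
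$$j_t=\lambda p'_ty'_t1_{\{\text{wave at }t\}},\qquad I_t=\int_0^te^{-\rho(t-s)}j_s\,ds.$$
By (2), for $t<S$,
$$\pi-p'_t\le\max_ka_k/\rho+I_t .$$

Now consider the integrand of (21), apart from the discount factor.

- In a round when the PM is not called, it is nonnegative because $R_t=0$ and $a_k<c$.
- When she is called, (19) shows that for small $r$ the bracket is at most
$$-\frac{c\varepsilon}2+\frac{2c}\pi\Big(\frac{\max_ka_k}\rho+I_t\Big)\le\frac{2c}\pi I_t .$$
Since $-1\le y'_t-y_t\le0$, the integrand is at least $-2cI_t/\pi$.
- In a wave, it is at least $j_t(v-w)/(2r)$ by (20).

Finally, $\int_0^Se^{-rt}I_t\,dt\le\rho^{-1}\int_0^Se^{-rt}j_t\,dt$. Therefore, for small $r$,
$$L(y')-L(y)\ge\Big(\frac{v-w}{2r}-\frac{2c}{\pi\rho}\Big)\,\mathbb E'\int_0^Se^{-rt}j_t\,dt\ge0 .$$
Obedience is optimal, which completes the proof. □
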